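# On the Asymptotics of Importance Weighted Variational Inference with an Unknown Latent Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance Weighted Variational Inference (IWVI) is usually viewed as an approximation to maximum likelihood that improves with the number $k$ of importance samples. We study it when the latent density is optimized over all densities, with no sieve and no penalty. The simulated likelihood is then unbounded, and exact maximum likelihood returns a discrete distribution. We show that IWVI is well posed and acts as Tikhonov regularization with parameter $1/k$. It estimates the latent density consistently, and attains the minimax rate in ordinary smooth circular deconvolution. With $n$ observations and $k=n^\kappa$, we locate two phase transitions. Semiparametric efficiency begins at $\kappa=1/(1+\nu)$, where $\nu$ measures the smoothness of the importance ratio in the latent variable. For smooth models and $\nu<1$, root-$n$ consistency fails below this threshold, although the weights have moments of all orders. Under Gaussian noise, the estimated latent density is consistent for every $\kappa<1$ and asymptotically singular to the truth for every $\kappa>1$.

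## 1. Introduction

Many latent variable models specify the conditional density $p_\theta(x|z)$ up to a finite-dimensional parameter, but say little about the density $f$ of $z$. Deconvolution, empirical Bayes, unobserved heterogeneity models and autoencoders with a learned prior are of this kind. Their likelihood is $p_{\theta,f}(x)=\int p_\theta(x|z)f(z)\,dz$. This paper studies what IWVI estimates when $f$ is left unrestricted.

### 1.1. Importance Weighted Variational Inference

Given observations $x_1,\dots,x_n$ and proposal densities $q_\phi(z|x)$, IWVI (Burda et al., 2016) maximizes

$$
\mathcal L_n^k(\theta,f,\phi)=\sum_{i=1}^n\mathbb E\log\Big(\frac1k\sum_{\ell=1}^k\frac{p_\theta(x_i|z_i^\ell)f(z_i^\ell)}{q_\phi(z_i^\ell|x_i)}\Big),\qquad z_i^\ell\overset{\text{i.i.d.}}\sim q_\phi(\cdot|x_i). \tag{1}
$$

This is a lower bound on the log-likelihood. To first order, the gap per observation is the relative variance of the weights divided by $2k$ (Maddison et al., 2017; Nowozin, 2018).

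Chérief-Abdellatif, Douc, Doucet and Marival (2025) developed the asymptotic theory of the maximizer for finite-dimensional models. They prove consistency, and efficiency when $k/n^{\delta/2}\to\infty$, where $\delta\in(1,2)$ is set by moment conditions. They interpret this as a phase transition between $\sqrt n$ and $n$. Their condition is only sufficient, and it allows any exponent above $1/2$ when all moments are finite. They also connect IWVI with maximum simulated likelihood estimation (MSLE), and their experiments suggest that averaging over the draws is beneficial.

Their work raises two questions. Can the smoothness of the importance ratio make a threshold strictly between $\sqrt n$ and $n$ *necessary*? Can IWVI achieve something that neither MSLE nor exact maximum likelihood can? We show that both answers are positive when $f$ is unrestricted.

### 1.2. Maximum likelihood and simulated likelihood

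MSLE maximizes (1) with the draws frozen. In regular parametric models it is efficient when $k\gg\sqrt n$ for independent draws (Lee, 1995), and when $k\gg n$ for shared draws (Sung and Geyer, 2007). For an unrestricted $f$ the situation is different.

- The MSLE criterion has no maximum, since a density can be arbitrarily large at finitely many draws.
- The exact likelihood is maximized by a discrete distribution (Lindsay, 1983). This estimator is weakly consistent (Kiefer and Wolfowitz, 1956; Heckman and Singer, 1984), but lies at total variation distance one from every density. Its efficiency for $\theta$ is known in particular models (van der Vaart, 1996). Zhang and Volgushev (2026) obtain parametric rates for its functionals when the true latent law is finitely supported.
- Density estimates are obtained by adding explicit smoothing, a penalty or a sieve (Eggermont and LaRiccia, 1995; Liu et al., 2009; Efron, 2016; Kim and Sen, 2026).

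Dockhorn et al. (2020) and Vandegar et al. (2021) apply (1) with flexible neural models for $f$. The idea that a variational gap acts as a penalty appears in Shu et al. (2018), Reizinger et al. (2022) and Balke et al. (2026). The link between averaging over noise and Tikhonov regularization goes back to Bishop (1995). We know of no rates or efficiency results for (1) with $f$ unrestricted.

### 1.3. Outline and contributions

The following heuristic guides the paper. Near the truth $(\theta^\star,f^\star)$,

$$
\frac1n\mathcal L_n^k(\theta,f,\phi)\approx\frac1n\sum_{i=1}^n\log p_{\theta,f}(x_i)-\frac1{2k}\int\frac{\bar r_\phi(z)}{f^\star(z)}f(z)^2\,dz+\text{constant}, \tag{2}
$$

where $\bar r_\phi(z)$ is the mean importance ratio given the latent value $z$. The penalty is small, but it controls the directions in which the likelihood is almost flat. All our results concern the exact objective (1).

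- Section 2 shows that the maximizer exists and bounds its error. IWVI recovers the latent density, even with a learned proposal, and can do so at the minimax rate.
- Section 3 identifies the efficiency threshold $k=n^{1/(1+\nu)}$, where $\nu$ is the smoothness exponent of $\bar r_\phi$.
- Section 4 gives the phase diagram under Gaussian noise. If $\log f^\star$ is a polynomial of degree $\alpha\ge3$, the threshold is $n^{\alpha/(\alpha+2)}$. The density estimate collapses beyond $k=n$.

Rainforth et al. (2018) showed that tighter bounds can degrade gradient estimates. The collapse found here is statistical, and affects the exact global maximizer. Proofs are given in the appendices.

### 1.4. Notations and background

The latent space $\mathsf Z$ is a compact box in $\mathbb R^d$ or a $d$-dimensional torus, and $\mathcal F$ is the set of all probability densities on it. The set $\Theta\subset\mathbb R^{d_\theta}$ is a compact box with $\theta^\star$ in its interior. We allow $d_\theta=0$. The data are i.i.d. with law $P_\star$ and density $p_\star=p_{\theta^\star,f^\star}>0$. Their empirical measure is $P_n$. The symbol $\mathbb E$ denotes expectation over the importance samples only.

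Let $\tilde\phi\in\Phi$ be *any* statistic, and let $(\tilde\theta,\tilde f)$ maximize $\mathcal L_n^k(\cdot,\cdot,\tilde\phi)$ over $\Theta\times\mathcal F$. This covers both joint maximization and a fixed proposal. Estimators and suprema are assumed measurable. Put
$$\Delta=p_{\tilde\theta,\tilde f}/p_\star-1,\qquad \mu(dz)=f^\star(z)\,dz.$$
Norms and inner products are those of $L^2(\mu)$ for functions of $z$, and of $L^2(P_\star)$ for functions of $x$. Thus $\|\Delta\|^2$ is the $\chi^2$ error of the fitted model.

Let $\pi_x^\theta(z)=p_\theta(x|z)/p_\star(x)$ and $\pi_x=\pi_x^{\theta^\star}$. The posterior expectation operator and its adjoint are
$$Th(x)=\int h\,\pi_x\,d\mu,\qquad T^*\psi(z)=\int\psi(x)\,p_{\theta^\star}(x|z)\,dx.$$
The importance ratio, its conditional mean given $z$, and the empirical version of that mean are

$$
r_\phi^x(z)=\frac{\pi_x(z)f^\star(z)}{q_\phi(z|x)},\qquad\bar r_\phi(z)=P_\star[\pi_x(z)r_\phi^x(z)],\qquad\bar r_{n,\phi}(z)=P_n[\pi_x(z)r_\phi^x(z)]. \tag{3}
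$$

We use two standard quantities from regularization theory (Engl et al., 1996; Caponnetto and De Vito, 2007), the approximation error and the effective dimension:

$$
A_k(g)=\min_\psi\Big\{\|g-T^*\psi\|^2+\frac{\|\psi\|^2}k\Big\}=\langle g,(1+kT^*T)^{-1}g\rangle,\qquad N(k)=\sum_j\frac{k\sigma_j^2}{1+k\sigma_j^2}. \tag{4}
$$

Here $1=\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $T$.

## 2. Consistency

### 2.1. Existence of the estimator

**(A1)** The density $f^\star$ is bounded away from $0$ and $\infty$. There is a function $B(x)\ge2$, with finite moments of all orders under $P_\star$, such that $\pi_x^\theta(z)$ and $q_\phi(z|x)$ always lie in $[1/B(x),B(x)]$. The function $\log p_\theta(x|z)$ and its $\theta$-derivatives of orders $1,\dots,d_\theta+2$ are continuous in $(\theta,z)$, and these derivatives are bounded by $B(x)$.

The envelope may be unbounded, as Gaussian noise requires. Under (A1), the importance ratios and their reciprocals have moments of all orders.

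**Proposition 1.** *Assume (A1). For every sample and every $k$ and $\phi$, the objective attains its maximum over $\Theta\times\mathcal F$. For given $(\theta,\phi)$ the maximizing density $f$ is unique, and*
$$0<f\le\frac kn\sum_{i=1}^nq_\phi(\cdot|x_i)\quad\text{almost everywhere.}$$

For $k=1$ this recovers the fact that the best prior is the aggregated proposal (Hoffman and Johnson, 2016).

### 2.2. Consistency of the latent density

Let $\dot\ell=\nabla_\theta\log p_{\theta,f^\star}|_{\theta^\star}$. The efficient score $\tilde\ell$ is $\dot\ell$ minus its projection on the closure of the range of $T$.

**(A2)** If $\int p_\theta(\cdot|z)G(dz)=p_\star$ for a probability measure $G$, then $(\theta,G)=(\theta^\star,\mu)$. The operator $T$ is injective, and $\tilde I=P_\star[\tilde\ell\tilde\ell^\top]$ is nonsingular.

These conditions express identifiability and positive efficient information. Define
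$$\mathcal T(a,g)=a^\top\dot\ell+Tg\quad\text{on}\quad\mathbb H=\mathbb R^{d_\theta}\times\{g\in L^2(\mu):\textstyle\int g\,d\mu=0\}.$$
Since $\|\mathcal T(a,g)\|^2\ge a^\top\tilde Ia$, we have

$$
|a|+\|Tg\|\le C\|\mathcal T(a,g)\|. \tag{5}
$$

Fix numbers $2\le B_n=n^{o(1)}$ with $nP_\star[B^2\mathbf 1\{B>B_n\}]\to0$. We take $B_n$ constant when $B$ is bounded.

**Theorem 1.** *Assume (A1)–(A2). There is a constant $C_0$ such that the following holds with $\Lambda=B_n^{C_0}$. If $k/\Lambda\to\infty$ and $\Lambda kN(k)/n\to0$, then*
$$\|\tilde f-f^\star\|^2=O_P(\varepsilon_n^2),\qquad|\tilde\theta-\theta^\star|^2+\|\Delta\|^2=O_P(\Lambda\varepsilon_n^2/k),$$
*where*
$$\varepsilon_n^2=A_{k/\Lambda}(\bar r_{n,\tilde\phi})+\Lambda kN(k)/n.$$

This is the bias–variance bound of Tikhonov regularization with parameter $1/k$. It requires no bound on the complexity of the map $x\mapsto q_\phi(\cdot|x)$.

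**Corollary 1.**

*(i) In Theorem 1, suppose that $\{q_\phi(\cdot|x):\phi\in\Phi\}$ is relatively compact in $L^2(\mu)$ for each $x$. Then $\|\tilde f-f^\star\|\to0$ in probability.*

*(ii) Let $x=z+\epsilon$ on the circle, where $\epsilon$ has a known positive continuous density whose $j$th Fourier coefficient has modulus $\asymp(1+|j|)^{-\beta}$. Let $1/2<s<\beta-1/2$. Suppose that $f^\star$ and all the $q_\phi(\cdot|x)$ lie in a fixed ball of the Sobolev space $H^s$ and share a positive lower bound. For $k\asymp n^{2\beta/(2s+2\beta+1)}$,*
$$\|\tilde f-f^\star\|=O_P\big(n^{-s/(2s+2\beta+1)}\big),\qquad\|\Delta\|=O_P\big(n^{-(s+\beta)/(2s+2\beta+1)}\big),$$
*uniformly over such $f^\star$.*

Part (i) covers truncated Gaussian proposals whose natural parameters are bounded outputs of arbitrary networks. The rates in (ii) are the classical minimax rates for the latent and the observed density. For deconvolution, see Fan (1991), and Johannes and Schwarz (2013) on the circle.

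## 3. Asymptotic normality

### 3.1. Smoothness of the importance ratio

**(A3)** $T^*$ maps $L^2(P_\star)$ boundedly into $H^m(\mathsf Z)$ for some integer $m>d/2$. Put $\tau=d/(2m)$. We write $m=\infty$ and $\tau=0$ if this holds for all $m$.

**(A4)** $\Phi$ is a compact box in $\mathbb R^{d_\phi}$. The $\phi$-derivatives of $\log q_\phi(z|x)$ of orders $1,\dots,d_\phi+1$ exist and are bounded by $B(x)$. A fixed proposal corresponds to $d_\phi=0$.

**(A5)** For some $\nu\in(3\tau,1]$, we have $\sup_\phi A_k(\bar r_\phi)\le k^{-\nu+o(1)}$.

Assumption (A3) holds whenever $P_\star\|\pi_x\|_{H^m}^2<\infty$. Assumption (A5) is a source condition on the mean importance ratio. It holds if $\bar r_\phi=(T^*T)^{\nu/2}g_\phi$ with $\sup_\phi\|g_\phi\|<\infty$.

We call $\nu$ *sharp* if also $\inf_\phi A_k(\bar r_\phi)\ge k^{-\nu-o(1)}$ along a subsequence of integers $k$. For a fixed proposal satisfying (A5), the largest admissible $\nu$ is automatically sharp.

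### 3.2. The efficiency threshold

Every $\psi\in L^2(P_\star)$ defines a functional $\int\psi\,p_{\theta,f}$, such as a probability or a moment, whose estimation error is $\langle\psi,\Delta\rangle$. Let $\Pi$ be the orthogonal projection on the closure of $\mathcal T\mathbb H$. We call IWVI *efficient* if, for every $\psi\in L^2(P_\star)$,

$$
\tilde\theta-\theta^\star=P_n[\tilde I^{-1}\tilde\ell]+o_P(n^{-1/2}),\qquad\langle\psi,\Delta\rangle=P_n[\Pi\psi]+o_P(n^{-1/2}). \tag{6}
$$

The rescaled errors then converge to $\mathcal N(0,\tilde I^{-1})$ and $\mathcal N(0,\|\Pi\psi\|^2)$, which attain the semiparametric bounds (van der Vaart, 1998, Chapter 25). We call IWVI *root-$n$ consistent* if merely $\langle\psi,\Delta\rangle=O_P(n^{-1/2})$ for every fixed $\psi$.

**Theorem 2.** *Assume (A1)–(A4), and let $k=\lfloor n^\kappa\rfloor$ with $0<\kappa<1/(1+3\tau)$.*

*(i) If (A5) holds and $\kappa>1/(1+\nu)$, then IWVI is efficient.*

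*(ii) Suppose that (A5) holds with a sharp $\nu<1$, and that $m=\infty$ or $d_\phi=0$. If $\kappa<1/(1+\nu)$, then IWVI is not root-$n$ consistent. If $m=\infty$, then moreover $\|\Delta\|^2=k^{-1-\nu+o_P(1)}$ along the subsequence on which $\nu$ is sharp.*

*(iii) Suppose that $m=\infty$, that $d_\theta=d_\phi=0$, and that (A5) holds for no $\nu>0$. Then IWVI is not root-$n$ consistent for any $\kappa<1$.*

The threshold moves from $\sqrt n$ to $n$ as the mean importance ratio becomes rougher. Heavy tails play no part, since all moments are finite. The converse concerns the fitted model as a whole: a particular functional, including $\theta$, may be estimated efficiently below the threshold.

## 4. The unobserved heterogeneity model

Chérief-Abdellatif et al. (2025) illustrate their theory on a Gaussian model with a known heterogeneity distribution. We now let that distribution be unknown, with compact support.

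Let $x=z+\epsilon$ with $\epsilon\sim\mathcal N(0,1)$, and let $f^\star$ be bounded away from $0$ and $\infty$ on $\mathsf Z=[-1,1]$. On this interval take
$$q_\phi(z|x)\propto\exp\{a_\phi(x)z-a'_\phi(x)z^2\},\qquad|a_\phi(x)|\le C(1+|x|),\quad|a'_\phi(x)|\le C.$$
Here $\Phi$ is a compact box, and the same bounds hold for the $\phi$-derivatives up to order $d_\phi+1$. Uniform and learned truncated Gaussian proposals are included.

**Theorem 3.** *In this model, let $k=\lfloor n^\kappa\rfloor$ with $\kappa>0$.*

*(i) If $\kappa<1$, then $\|\tilde f-f^\star\|\to0$ in probability.*

*(ii) If $\kappa>1$, then $\frac12\int|\tilde f-f^\star|\,dz\to1$ in probability.*

*(iii) Let $\log f^\star$ be a polynomial of degree $\alpha\ge2$. Then IWVI is efficient for $\alpha/(\alpha+2)<\kappa<1$. If $\alpha\ge3$ and $\kappa<\alpha/(\alpha+2)$, it is not root-$n$ consistent, and $\|\Delta\|^2=k^{-1-2/\alpha+o_P(1)}$.*

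*(iv) If the proposal is fixed and $f^\star$ has no real-analytic version, then IWVI is not root-$n$ consistent for any $\kappa<1$.*

For example, $f^\star(z)\propto\exp(-z^4)$ gives three regimes.

- For $\kappa<2/3$, the latent density is recovered, but some functionals converge more slowly than $n^{-1/2}$.
- For $2/3<\kappa<1$, the latent density is recovered and all the functionals in (6) are estimated efficiently.
- For $\kappa>1$, the estimated latent density is asymptotically singular to the truth.

For an example with $d_\theta>0$, let $x=(y,w)$ with $y=\theta^\top w+z+\epsilon$. Suppose that $w$ is bounded, is independent of $(z,\epsilon)$ and has nonsingular covariance. Then (A1)–(A3) hold. With a uniform proposal, $T^*T$ and $\bar r$ are the same as above, so parts (i) and (iii) carry over.

Our results concern global maximizers in well-specified models with compact latent space. They leave open the behavior at the critical exponents and the data-driven choice of $k$.

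## Appendix A: Proof of Theorem 1

Constants $c,C>0$ may change from line to line. Since $B\ge2$, we absorb constants into $B^C$. We work on the event $\{\max_iB(x_i)\le B_n,\ P_nB\le2P_\star B\}$, whose probability tends to one.

Write $r=r_{\tilde\phi}^x$, $\bar r=\bar r_{\tilde\phi}$ and $\bar r_n=\bar r_{n,\tilde\phi}$. For a function $u(x,z)$, the operator $T$ acts on $u_x=u(x,\cdot)$. Define
$$\hat Tu=\frac{\sum_\ell r(z^\ell)u(x,z^\ell)}{\sum_\ell r(z^\ell)},\qquad|u|_x=|Tu(x)|+\frac{\|u_x\|}{\sqrt k},\qquad\|g\|_k^2=\|Tg\|^2+\frac{\|g\|^2}k.$$
Lemmas 1 and 2 are stated and proved in Appendix D.

**Proof of Proposition 1.** Fix $(\theta,\phi)$, and put $w(z)=p_\theta(x|z)/q_\phi(z|x)$ and $L(f)=\mathcal L_n^k(\theta,f,\phi)/n$. The function $L$ is concave, bounded above, and finite at $f^\star$. If $L(f)$ is finite, then $f>0$ a.e. In that case define
$$M_f(z)=P_n\mathbb E\frac{k\,p_\theta(x|z)}{w(z)f(z)+\sum_{\ell\ge2}w(z^\ell)f(z^\ell)}.$$
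By exchangeability, for $g\ge0$,

$$
\int gM_f\,dz=P_n\mathbb E\frac{\sum_\ell w(z^\ell)g(z^\ell)}{\sum_\ell w(z^\ell)f(z^\ell)}. \tag{7}
$$

Hence $fM_f$ is a density. Dropping the sum in the definition of $M_f$ gives $fM_f\le kP_nq_\phi$. As in the EM algorithm, Jensen's inequality and (7) give
$$L(fM_f)-L(f)\ge\int fM_f\log M_f\,dz\ge0,$$
and the integral vanishes only if $M_f=1$ a.e.

We may therefore maximize over the densities bounded by $kP_nq_\phi$. This set is convex and weakly compact in $L^2$. On it, $L$ is upper semicontinuous in norm by Fatou's lemma, hence weakly by concavity. So a maximizer exists, and every maximizer satisfies $M_f=1$ a.e.

If $f_1\ne f_2$, then with positive probability all draws fall in $\{f_1>f_2\}$. Thus $L$ is strictly concave where it is finite, which gives uniqueness. Finally, $L$ is Lipschitz in $\theta$ uniformly in $f$, so the joint maximum is attained. ∎

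For later use, when $d_\theta=0$ the equation $M_{\tilde f}=1$ reads

$$
P_n\Big[\pi_x(z)\,\mathbb E\frac1{Y+r(z)F(z)/k}\Big]=1\ \text{ a.e.},\qquad F=\frac{\tilde f}{f^\star},\quad Y=\frac1k\sum_{\ell\ge2}r(z^\ell)F(z^\ell). \tag{8}
$$

**Proof of Theorem 1.** Set
$$t=\tilde\theta-\theta^\star,\quad h=\tilde f/f^\star-1,\quad\xi=(t,h),\quad e=\pi_x^{\tilde\theta}/\pi_x,\quad u=(1+h)e-1,\quad U=\hat Tu,$$
and $\lambda=\nabla_\theta\log p_{\theta^\star}(x|z)$. Then $Tu=\Delta$, $T\lambda=\dot\ell$ and $\int|h|\,d\mu\le2$. Proposition 1 gives $-1<h\le Ck$, and (A1) gives

$$
|e-1|+|\nabla_\theta e-\lambda|\le B^C|t|,\qquad|e-1-t^\top\lambda|\le B^C|t|^2. \tag{9}
$$

*Step 1: a basic inequality, valid for every $k$.* Comparison with $(\theta^\star,f^\star,\tilde\phi)$ gives $P_n\mathbb E\log(1+U)\ge0$. By (9), $\|h\|^2\le B^C(\|u_x\|^2+|t|^2)$. Also $P_nB^{-C}$ has a positive limit. For $C_0$ large enough, Lemma 1(iv) therefore yields, with probability tending to one,

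$$
\Lambda^{-1}P_n\Delta^2+c\|h\|^2/k-|t|^2/k\le P_n\mathbb EU. \tag{10}
$$

Since $T(ru)=T(rh)+O(B^C|t|)$, Lemma 1(i) gives

$$
P_n\mathbb EU=P_n\Delta-\frac{\langle\bar r_n,h\rangle}k+O_P\Big(\frac1k\Big)\Big(|t|+(P_n\Delta^2)^{1/2}+\frac{\|h\|}{\sqrt k}\Big). \tag{11}
$$

*Step 2: preliminary consistency, needed only if $d_\theta>0$.* With $\bar R=k^{-1}\sum_\ell r(z^\ell)$, the variational gap at the truth is
$$-\mathbb E\log\bar R\le\mathbb E[(\bar R-1)^2/\bar R]\le B^C/k.$$
Hence $P_n\log(1+\Delta)\ge-o_P(1)$.

The set of pairs $(\theta,G)$ is compact for the weak topology. On it, $\log(p_{\theta,G}/p_\star)$ is continuous and dominated by $\log B$, and its mean has a unique maximizer by (A2). Under these conditions near-maximizers are consistent (Wald's theorem; van der Vaart, 1998, Theorem 5.14). So $t\to0$ and $\tilde f\,dz\to\mu$ weakly, in probability.

For a weak neighborhood $\mathcal W$ of $\mu$, the mean of $\sup_{G\in\mathcal W}|\int\lambda\pi_x\,d(G-\mu)|^2$ tends to zero as $\mathcal W$ shrinks, by dominated convergence. Thus $P_n|T(\lambda h)|^2=o_P(1)$. As $\Delta=\mathcal T\xi+t^\top T(\lambda h)+O(B^C|t|^2)$, we obtain
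$$P_n(\Delta-\mathcal T\xi)^2=o_P(1)|t|^2.$$

*Step 3: the rate.* Lemma 2(b,c), Step 2 and (5) give
$$P_n\Delta^2\ge c(|t|^2+\|Th\|^2)-o_P(1)\|h\|^2/k.$$
Put $k'=k/\Lambda$ and $D^2=|t|^2+\|Th\|^2+P_n\Delta^2+\|h\|^2/k'$. With probability tending to one, the left side of (10) is at least $cD^2/\Lambda$.

For the right side, Lemma 2(a,d) gives
$$P_n\Delta=P_nTh+\langle1+h,P_n(\pi_x^{\tilde\theta}-\pi_x)\rangle=O_P\big(D\sqrt{N(k)/n}+D^2\sqrt{k'/n}\big).$$
By (4) and Cauchy–Schwarz, for every $j>0$,

$$
\langle g,g'\rangle^2\le A_j(g)\,\big(j\|Tg'\|^2+\|g'\|^2\big). \tag{12}
$$

So $|\langle\bar r_n,h\rangle|\le D\sqrt{k'A_{k'}(\bar r_n)}$. Moreover $k'A_{k'}(\bar r_n)\ge1/2$, because $\int\bar r_n\,d\mu\ge1$. Substituting in (11),
$$cD^2/\Lambda\le P_n\mathbb EU\le O_P(1)\Big\{D\sqrt{N(k)/n}+\frac Dk\sqrt{k'A_{k'}(\bar r_n)}+D^2\sqrt{k'/n}\Big\}.$$
The last term is absorbed on the left, since $\Lambda k/n\to0$. We conclude that

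$$
D^2+|P_n\mathbb EU|=O_P(\varepsilon_n^2/k'). \tag{13}
$$

The theorem follows from $\|h\|^2\le k'D^2$ and $\|\Delta\|\le\|Th\|+C|t|$. ∎

**Proof of Corollary 1.** By convexity, $A_j(\bar r_n)\le P_n\sup_\phi A_j(\pi_xr_\phi^x)$. Since $T$ is injective, $A_j\to0$ uniformly on compact sets. Dominated convergence and Markov's inequality prove (i).

In (ii), $B$ is constant and $\sigma_j\asymp j^{-\beta}$, so $N(k)\le Ck^{1/(2\beta)}$. The noise density belongs to the algebra $H^s$, so the functions $\pi_xr_\phi^x$ are bounded in $H^s$. In (4), take $T^*\psi$ to be the Fourier truncation of $g$ at frequency $k^{1/(2\beta)}$. This gives $A_k(g)\le Ck^{-s/\beta}\|g\|_{H^s}^2$. Thus
$$\varepsilon_n^2\le C\big(k^{-s/\beta}+k^{1+1/(2\beta)}/n\big).$$
Step 2 is not needed here, and all other constants depend only on the stated bounds. ∎

## Appendix B: Proof of Theorem 2

We write $X_n=O^*(a_n)$ if $X_n=O_P(n^\epsilon a_n)$ for every $\epsilon>0$. In particular $\max_iB(x_i)^C=O^*(1)$.

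The embedding $H^m\subset L^2$ has singular values $O(j^{-m/d})$. Hence $\sigma_j\le Cj^{-m/d}$ and $N(k)\le k^{\tau+o(1)}$. We also use the Gagliardo–Nirenberg inequality

$$
\|g\|_\infty\le C_m\|g\|^{1-d/(2m)}\|g\|_{H^m}^{d/(2m)}. \tag{14}
$$

When $m=\infty$, these bounds are applied with arbitrarily large finite $m$.

For $\gamma=(a,g)$ and $\gamma'=(a',g')$ in $\mathbb H$, put
$$Q_\phi(\gamma,\gamma')=\langle\mathcal T\gamma,\mathcal T\gamma'\rangle+k^{-1}\langle\bar r_\phi g,g'\rangle.$$
Since $c\le\bar r_\phi\le C$, (5) gives $Q_\phi(\gamma,\gamma)\asymp|a|^2+\|g\|_k^2$. Define $\gamma_\phi^\psi$ and $\xi_\phi^\circ=(t^\circ,h^\circ)$ by

$$
Q_\phi(\gamma_\phi^\psi,\gamma')=\langle\psi,\mathcal T\gamma'\rangle,\qquad Q_\phi(\xi_\phi^\circ,\gamma')=-k^{-1}\langle\bar r_\phi,g'\rangle\qquad\text{for all }\gamma'\in\mathbb H. \tag{15}
$$

Thus $\gamma_\phi^\psi$ minimizes $\|\psi-\mathcal T\gamma\|^2+k^{-1}\langle\bar r_\phi g,g\rangle$. The function $b_\phi=\mathcal T\xi_\phi^\circ$ is the bias predicted by (2). The next proposition, proved after the theorem, makes that heuristic precise.

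**Proposition 2.** *Assume (A1)–(A5) and $0<\kappa<1/(1+3\tau)$. Put*
$$\mathcal E_n=k^{(1+3\tau)/2}/n+k^{-(1+\nu)/2-(\nu-\tau)/2}+k^{-1}.$$
*Then $\|\Delta-\mathcal T\xi\|=O^*(\mathcal E_n)$ and, uniformly over $\|\psi\|\le1$,*
$$\langle\psi,\Delta\rangle=P_n[\mathcal T\gamma_{\tilde\phi}^\psi]+\langle\psi,b_{\tilde\phi}\rangle+O^*(\mathcal E_n).$$

**Proof of Theorem 2(i).** Let $W_\phi=-\langle\bar r_\phi,h^\circ\rangle=kQ_\phi(\xi_\phi^\circ,\xi_\phi^\circ)$. By duality and $T^*T1=1$,

$$
k\|b_\phi\|^2\le W_\phi=\sup_\gamma\frac{\langle\bar r_\phi,g\rangle^2}{kQ_\phi(\gamma,\gamma)}\asymp A_k(\bar r_\phi)-\frac{(\int\bar r_\phi\,d\mu)^2}{1+k}. \tag{16}
$$

Thus $\sup_\phi\|b_\phi\|+\mathcal E_n=O(n^{-1/2-c})$ in the stated range of $\kappa$.

It remains to treat the stochastic term. Fix $\psi$, write $\gamma_\phi^\psi=(a_\phi,g_\phi)$, and let
$$\delta_k^2=\inf_\gamma\{\|\Pi\psi-\mathcal T\gamma\|^2+\|g\|^2/k\}.$$
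Then $\delta_k\to0$, and the minimizing property gives $\|\mathcal T\gamma_\phi^\psi-\Pi\psi\|+k^{-1/2}\|g_\phi\|\le C\delta_k$.

By (A4), the map $\phi\mapsto\bar r_\phi$ is $C^{d_\phi}$ into $L^\infty$. Differentiate (15) with a nonzero multi-index $\iota$, where $|\iota|\le d_\phi$. This expresses $Q_\phi(\partial^\iota\gamma_\phi^\psi,\gamma')$ as a linear combination of terms $k^{-1}\langle\partial^{\iota'}\bar r_\phi\,\partial^{\iota-\iota'}g_\phi,g'\rangle$ with $\iota'\ne0$. By induction,
$$\|\mathcal T\partial^\iota\gamma_\phi^\psi\|+k^{-1/2}\|\partial^\iota g_\phi\|\le C\delta_k.$$
Functions in the range of $\mathcal T$ are centered. The embedding $H^{d_\phi}(\Phi)\subset L^\infty(\Phi)$ and a variance computation therefore yield
$$\sup_\phi\big|P_n[\mathcal T\gamma_\phi^\psi-\Pi\psi]\big|=O_P(\delta_k/\sqrt n).$$

Proposition 2 now proves the second half of (6). For the first half, take the coordinates of $\psi=\tilde I^{-1}\tilde\ell$, for which $\Pi\psi=\psi$ and $\langle\psi,\mathcal T\xi\rangle=t$.

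**Proof of Theorem 2(ii).** *The size of the bias.* Work along the sharp subsequence. This is possible because $\lfloor n^\kappa\rfloor$ takes every positive integer value. Since $\nu<1$, (16) gives $W_\phi=k^{-\nu+o(1)}$ uniformly in $\phi$.

Fix $\eta>0$ and put $j=k^{1+\eta}$. By (12) and (5),
$$W_\phi^2\le CA_j(\bar r_\phi)\,(j\|b_\phi\|^2+W_\phi).$$
As $A_j(\bar r_\phi)=o(W_\phi)$, this forces $\|b_\phi\|^2\ge W_\phi/j$ for large $k$. Since $\eta$ is arbitrary, we have, uniformly in $\phi$,

$$
\|b_\phi\|=k^{-(1+\nu)/2+o(1)},\qquad\text{whereas}\qquad n^{-1/2}+\mathcal E_n=O(k^{-(1+\nu)/2-c}). \tag{17}
$$

If $m=\infty$, Lemma 2(a) bounds the stochastic term of Proposition 2 by $O^*(n^{-1/2})$, uniformly in $\psi$. Then $\|\Delta-b_{\tilde\phi}\|=O^*(n^{-1/2}+\mathcal E_n)$, which proves the assertion on $\|\Delta\|^2$.

*From norms to a fixed functional.* Suppose that IWVI is root-$n$ consistent. For $\delta>0$, the sets
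$$\{\psi:\ \Pr(\sqrt n\,|\langle\psi,\Delta\rangle|>M)\le\delta\text{ for all }n\},\qquad M\in\mathbb N,$$
are closed and cover $L^2(P_\star)$. By Baire's theorem one of them contains a ball. Hence $\sqrt n\langle\psi,\Delta\rangle$ is tight uniformly over $n$ and over deterministic $\psi$ with $\|\psi\|\le1$.

If $d_\phi=0$, take $\psi=b_\phi/\|b_\phi\|$. The stochastic term in Proposition 2 has variance $O(1/n)$, so (17) gives a contradiction.

If $m=\infty$, let $V$ be spanned by the coordinates of $\dot\ell$ and the first $\lceil n^\eta\rceil$ left singular functions of $T$. Then $\mathcal T\xi$ is within $O_P(1/n)$ of $V$. Draw $\psi$ uniformly on the unit sphere of $V$, independently of the data. With conditional probability at least $1/2$,
$$|\langle\psi,\Delta\rangle|\ge c\|\mathrm{proj}_V\Delta\|/\sqrt{\dim V}.$$
Uniform tightness, with $\eta$ arbitrary, now implies

$$
\|\Delta\|\le O^*(n^{-1/2})+\|\Delta-\mathcal T\xi\|. \tag{18}
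$$

This again contradicts (17).

**Proof of Theorem 2(iii).** Suppose that IWVI is root-$n$ consistent. We show that $A_k(\bar r)$ decays polynomially. The derivation of (18) did not use (A5), and now $\Delta=Th=\mathcal T\xi$. Together with Corollary 1(i) and Lemma 2(b), it gives
$$\|\Delta\|=O^*(n^{-1/2}),\qquad k\|h\|_k^2=o_P(1),\qquad P_n\Delta^2=O^*((kn)^{-1/2}).$$

*Step 1: $F\le k^{4/5}$ with probability tending to one.* Since $m=\infty$, $T^*$ is Hilbert–Schmidt into every $H^j$. So $P_\star\|\pi_x\|_{H^j}^2<\infty$, and $\|P_n\pi_x-1\|_\infty=O_P(n^{-1/2})$. The mean and variance of $Y$ give $P_n[B\,\mathbb E|Y-1|]=O^*(k^{-1/2})$.

If $F(z)>k^{4/5}$, then $r(z)F(z)/k\ge y:=k^{-1/5}B_n^{-C}$. Use $(Y+y)^{-1}\le(1+y)^{-1}+|Y-1|/y$ in (8) to get
$$1\le\frac{1+O_P(n^{-1/2})}{1+y}+O^*(k^{-3/10}).$$
The bound is uniform in $z$, and it fails with probability tending to one.

*Step 2: a variational inequality.* Call $h'$ admissible if $\int h'd\mu=0$, $-1\le h'\le k$ and $k\|h'\|_k^2\le1$. Put $U'=\hat Th'$ and $g=h'-h$. By (7), $P_n\mathbb E[(1+U')/(1+U)]=1$. Moreover
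$$\frac{1+U'}{1+U}=(1+U')(1-U)+U^2\,\frac{1+U'}{1+U},\qquad\frac{1+U'}{1+U}\ge1-|U|-|U'|.$$
It follows that
$$kP_n\mathbb E[\hat Tg\,(1-U)]\le kP_n\mathbb E[U^2(|U|+|U'|)].$$

By Lemma 1(iii) and Step 1, $kP_n\mathbb E|U|^3=O^*(k^{-1/5}+\sqrt{k/n})$ and $kP_n\mathbb E|U'|^3=O^*(1)$. Hölder's inequality bounds the right side by $O^*(k^{-c})$.

By Lemma 1(i,ii), the left side equals
$$kP_nTg-kP_n[Tg\,\Delta]-\langle\bar r_n(1+h),g\rangle+O^*(k^{-1/2}).$$
The first two terms are $O^*((k/n)^{1/4})$, by Lemma 2 and Cauchy–Schwarz. A fourth-moment computation gives $\|\bar r_n-\bar r\|_{L^4}=O_P(n^{-1/2})$, and $\|1+h\|_{L^4}=O_P(\sqrt k)$. Replacing $\bar r_n$ by $\bar r$ thus costs $O_P(\sqrt{k/n})$. Consequently, for some $c\in(0,1)$ and with probability tending to one,

$$
\langle\bar r(1+h),h-h'\rangle\le k^{-c}\quad\text{for all admissible }h'. \tag{19}
$$

*Step 3: comparison across sample sizes.* For $n=2^j$ with $j$ large, choose an outcome on which (19) holds, $F\le k^{4/5}$ and $k\|h\|_k^2\le1/3$. This gives deterministic functions $h_j$. Let $k_j$ be the corresponding value of $k$.

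Each of $h_j$ and $h_{j+1}$ is admissible at the other's sample size. Adding the two inequalities (19) gives $\|h_j-h_{j+1}\|^2\le Ck_j^{-c}$. So $h_j$ converges geometrically. Its limit is zero, because $Th_j\to0$ and $T$ is injective. At $k=k_j$, (19) therefore gives
$$-\langle\bar r,h'\rangle\le Ck^{-c/2}\quad\text{for all admissible }h'.$$

By (15), $\bar r(1+h^\circ)=-kT^*Th^\circ+\text{constant}$. This function has $L^2$ norm $O(1)$, and each of its Sobolev norms is $O(\sqrt k)$. So $\|h^\circ\|_\infty\le k^{o(1)}$ by (14), and $k^{-c/4}h^\circ$ is admissible. Hence $W_\phi\le Ck^{-c/4}$ at $k=k_j$. By (16) and the monotonicity of $A_k$, (A5) holds with $\nu=c/4$. This is a contradiction. ∎

**Proof of Proposition 2.** Let $R^2=k^\tau/n+k^{-1-\nu}$, so that $\mathcal E_n=k^{(1+\tau)/2}R^2+1/k$. Note that $R\ge n^{-1/2}\vee k^{-1}$, that $kR^2\to0$, and that $R/\sqrt k\le\mathcal E_n$. By (13) and Lemma 2(e),

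$$
|t|^2+\|h\|_k^2+P_n|u|_x^2+|P_n\mathbb EU|=O^*(R^2). \tag{20}
$$

*Step 1: the test direction.* Let $\gamma=(a,g)=\gamma_{\tilde\phi}^\psi$. Its minimizing property gives $\|\psi-\mathcal T\gamma\|\le1$ and $|a|+\|g\|_k\le C$. By (15),
$$\bar rg/k=T^*(\psi-\mathcal T\gamma)+\text{constant}.$$
This function has $L^2$ norm $O(k^{-1/2})$ and $H^m$ norm $O(1)$. By (14), $\|g\|_\infty\le k^{(1+\tau)/2+o(1)}$. The estimates below use only these bounds on $\gamma$, so they are uniform in $\psi$.

*Step 2: the estimating equation.* Put $v=ge+(1+h)a^\top\nabla_\theta e$. With probability tending to one, $\tilde\theta$ is interior. Stationarity in $\theta$, together with (7) and $M_{\tilde f}=1$, gives
$$P_n\mathbb E\frac{\hat Tv}{1+U}=0,\qquad P_n\mathbb E\frac{\hat Te}{1+U}=1.$$

Insert $(1+U)^{-1}=1-U+U^2/(1+U)$ in the second identity:
$$P_n\mathbb E\Big[\hat Te\,\frac{U^2}{1+U}\Big]=P_n\mathbb EU-P_n\mathbb E\hat T(e-1)+P_n\mathbb E[U\,\hat T(e-1)]=O^*(R^2).$$
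Indeed, the middle term is $O_P(|t|(n^{-1/2}+k^{-1}))$ by Lemmas 1(i) and 2(d). The other two are controlled by (9), (20) and Lemma 1(iii). This identity controls the nonlinear remainder without any lower bound on $\tilde f$.

Now insert the same expansion in the first identity. Since $|\hat Tv|\le\|g\|_\infty\hat Te+CB(1+U)$,

$$
P_n\mathbb E[\hat Tv\,\hat Tu]=P_n\mathbb E\hat Tv+O^*(\mathcal E_n). \tag{21}
$$

*Step 3: expansion of both sides.* Write $u=h+t^\top\lambda+u'$ and $v=g+a^\top\lambda+v'$. By (9),
$$\|u'_x\|\le B^C\,O^*(\sqrt kR^2),\qquad\|v'_x\|\le B^C\,O^*(\sqrt kR).$$
The first bound proves the assertion on $\Delta-\mathcal T\xi=Tu'$. The second, with Lemma 2(b), gives $P_n|v|_x^2=O^*(1)$.

At the sample points, $\|u_x-h\|=O^*(R)$ and $\|v_x-g\|=O^*(1)$. Lemma 1(i,ii) therefore gives
$$P_n\mathbb E\hat Tv=P_nTv-k^{-1}\langle\bar r_n,g\rangle+O^*(1/k),$$
$$P_n\mathbb E[\hat Tv\,\hat Tu]=P_n[Tv\,Tu]+k^{-1}\langle\bar r_ng,h\rangle+O^*(R/\sqrt k).$$

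We simplify these expressions in three ways.

- By Lemma 2(e), replacing $\bar r_n$ by $\bar r$ costs $O_P(k^{-1}n^{-1/2})(\|g\|+\|g\|_\infty\|h\|)=O^*(\mathcal E_n)$.
- By Lemma 2(d),
$$P_nTv'=\langle g,P_n(\pi_x^{\tilde\theta}-\pi_x)\rangle+a^\top\langle1,P_n(\nabla\pi_x^{\tilde\theta}-\nabla\pi_x^{\theta^\star})\rangle+a^\top\langle h,P_n\nabla\pi_x^{\tilde\theta}\rangle=O^*(\sqrt kR^2).$$
- By Cauchy–Schwarz and then Lemma 2(b,c),
$$P_n[Tv\,Tu]=P_n[\mathcal T\gamma\,\mathcal T\xi]+O^*(\sqrt kR^2)=\langle\mathcal T\gamma,\mathcal T\xi\rangle+O^*(\sqrt kR^2).$$

Equation (21) becomes
$$Q_{\tilde\phi}(\gamma,\xi)=P_n\mathcal T\gamma-k^{-1}\langle\bar r,g\rangle+O^*(\mathcal E_n).$$
By (15), the left side is $\langle\psi,\mathcal T\xi\rangle$, and $-k^{-1}\langle\bar r,g\rangle=\langle\psi,b_{\tilde\phi}\rangle$. ∎

## Appendix C: Proof of Theorem 3

Assumptions (A1)–(A4) hold with $B=\exp\{C(1+|x|)\}$ and $m=\infty$. Identifiability and injectivity follow by Fourier transform. Since $N(k)=k^{o(1)}$, Corollary 1(i) proves **part (i)**.

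**Polynomial approximation.** Let $\varphi$ be the standard normal density, $H_j$ the monic Hermite polynomials, and $\mathcal P_J$ the polynomials of degree less than $J$. We use three classical inequalities for $Q\in\mathcal P_J$:

- Gaussian hypercontractivity: $\|Q\|_{L^8(\varphi)}\le C^J\|Q\|_{L^1(\varphi)}$.
- Every coefficient of $Q$ has modulus at most $C^J\|Q\|_{L^2[-1,1]}$.
- Remez's inequality: $\sup_{[-1,1]}|Q|\le(8/|S|)^J\sup_S|Q|$ for every $S\subset[-1,1]$ of Lebesgue measure $|S|>0$.

Since $\varphi/p_\star\le\exp(|x|+1/2)$, the first inequality gives, for $v\in V_J:=(\varphi/p_\star)\mathcal P_J$,

$$
\|v\|_{L^4(P_\star)}\le C^J\|v\|_{L^1(P_\star)}. \tag{22}
$$

We have $\pi_x(z)=(\varphi/p_\star)(x)\sum_jz^jH_j(x)/j!$. On $[-1,1]$, the sum of the terms with $j\ge J$ is bounded by

$$
\zeta_J=\frac\varphi{p_\star}\sum_{j\ge J}\frac{|H_j|}{j!},\qquad\text{and (22) gives}\qquad\|\zeta_J\|_{L^4(P_\star)}\le C^JJ^{-J/2}. \tag{23}
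$$

Also $T^*H_j=z^j$ and $\|H_j\|\le2^j\sqrt{j!}$, because $H_j(z+\epsilon)=\sum_i\binom jiz^{j-i}H_i(\epsilon)$. The coefficient bound then gives $\|\psi\|\le C^JJ^{J/2}\|T^*\psi\|$ for $\psi\in\mathcal P_J$. Together with (23) and the min–max principle, this yields

$$
\log(1/\sigma_J)\sim\tfrac12J\log J. \tag{24}
$$

**Parts (iii) and (iv).** Let $J$ be the least integer with $J^J\ge k$. Then $J^J=k^{1+o(1)}$ and $C^J=k^{o(1)}$. By (23), $T^*\psi$ is within $C^JJ^{-J/2}\|\psi\|$ of $\mathcal P_J$. Hence

$$
\operatorname{dist}(g,\mathcal P_J)^2\le k^{o(1)}A_k(g). \tag{25}
$$

Next, $\bar r_\phi=f^\star w_\phi$ with
$$w_\phi(z)=\int\frac{\varphi(x-z)^2}{p_\star(x)\,q_\phi(z|x)}\,dx.$$
This function extends to an entire function. Uniformly in $\phi$, it satisfies $|w_\phi(z)|\le\exp\{C(1+|z|^2)\}$ on $\mathbb C$ and $w_\phi\ge c$ on $[-1,1]$.

If (A5) holds, (25) shows that the Legendre coefficients of $\bar r_\phi$ are $O(J^{-cJ})$. Then $\bar r_\phi$ has an entire version, and $f^\star=\bar r_\phi/w_\phi$ has an analytic one. Theorem 2(iii) thus proves (iv).

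For (iii), by Theorem 2 it suffices to prove $A_k(\bar r_\phi)\le k^{-2/\alpha+o(1)}$, and the reverse bound when $\alpha\ge3$. Both must hold for all large $k$, uniformly in $\phi$.

*Upper bound.* Write $\bar r_\phi=\sum_jc_jz^j$. Cauchy's estimates give $|c_j|\le C^{j+1}j^{-j/\alpha}$. The choice $\psi=\sum_{j<J}c_jH_j$ in (4) yields
$$A_k(\bar r_\phi)\le C^J\big(J^{-2J/\alpha}+J^{J-2J/\alpha}/k\big)=k^{-2/\alpha+o(1)}.$$

*Lower bound.* Let $\alpha\ge3$, let $\omega$ be the modulus of the leading coefficient of $\log f^\star$, and put $M(\rho)=\max_{|z|=\rho}|\bar r_\phi(z)|$. By Jensen's formula, the mean of $\log^-|w_\phi|$ on this circle is $O(\rho^2)$. So every arc of fixed angle contains a point where $\log|w_\phi|\ge-O(\rho^2)$. Choosing arcs on which $|f^\star|$ is nearly maximal gives, uniformly in $\phi$,
$$\log M(\rho)=(\omega+o(1))\rho^\alpha.$$

Fix a small $\eta>0$ and put $j_\rho=\alpha\omega\rho^\alpha$. Apply Cauchy's estimate $|c_j|\rho^j\le M(y^{1/\alpha}\rho)\,y^{-j/\alpha}$ twice: with $y=1-\eta$ for $j\le(1-\eta)j_\rho$, and with $y=1+\eta$ for $j\ge(1+\eta)j_\rho$. In each range the terms $|c_j|\rho^j$ sum to at most
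$$\exp\{\omega\rho^\alpha(y-y\log y+o(1))\}=o(M(\rho)).$$
Hence $|c_j|\rho^j\ge1$ for some $j$ between the two ranges.

Choose $\rho$ with $(1-\eta)j_\rho=J$. We obtain an index $j\in[J,(1+3\eta)J]$ with $|c_j|\ge C^{-J}J^{-(1+3\eta)J/\alpha}$. On the other hand, truncating the Taylor series at degree $2J$ and using the coefficient bound gives
$$|c_j|\le C^J\big(\operatorname{dist}(\bar r_\phi,\mathcal P_J)+J^{-2J/\alpha}\big).$$
Since $\eta$ is arbitrary, (25) gives $A_k(\bar r_\phi)\ge k^{-2/\alpha-o(1)}$.

**Part (ii).** The idea is that if $\tilde f$ is of order one on a set of non-negligible measure, then (8) forces an asymptotically normal statistic to vanish.

Put $\eta=\min(\kappa-1,1)$, and now take $J=\lceil40\log n/\log\log n\rceil$. Then $C^J=n^{o(1)}$ and $\max_i\zeta_J(x_i)=O_P(n^{-10})$.

*Step 1: the fit to the data.* Let $\mathcal V=\{Tg:\|g\|_{L^1(\mu)}\le n^2,\ \|Tg\|\le C\}$, which contains $\Delta$. Each element is pointwise within $n^2\zeta_J$ of an element of $V_J$. Apply (22) and Chebyshev's inequality to an orthonormal basis of $V_J$. Uniformly over $v,v'\in\mathcal V$, and up to errors $O_P(n^{-5})$,

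$$
(P_n-P_\star)v=O^*(n^{-1/2})\|v\|,\qquad(P_n-P_\star)[vv']=O^*(n^{-1/2})\|v\|\|v'\|. \tag{26}
$$

We have $\int|h|\,d\mu\le2$, $\|h\|^2\le Ck$ and $\|\bar r_n\|_\infty=O_P(1)$. So the right side of (11) is $P_n\Delta+O_P(1/k)$. Then (10) and (26) give

$$
\|\Delta\|^2+P_n\Delta^2+\|h\|^2/k=O^*(1/n). \tag{27}
$$

*Step 2: the first-order condition.* Fix $\delta\in(0,1)$. Put $S=\{\delta\le F\le1/\delta\}$, and work on the event $\Omega_n=\{\mu(S)\ge\delta\}$. Each draw falls in $S$ with probability at least $c/B_n$. By Chernoff's bound, $Y\ge B_n^{-C}$ outside an event of conditional probability at most $\exp(-ck/B_n)$.

Let $Y'=Y+1/k$ and $a(x)=\mathbb E[1/Y']$. Then $\mathbb E[Y'^{-2}]=O^*(1)$, uniformly over the sample. For $z\in S$ we have $r(z)F(z)\in[B_n^{-C},B_n^C]$. So (8) gives
$$\Gamma(z):=P_n[\pi_x(z)a(x)]-1=O^*(1/k),\quad\text{uniformly for a.e. }z\in S.$$
By (23), $\Gamma$ is uniformly within $O^*(n^{-10})$ of $\mathcal P_J$. Remez's inequality extends the bound to the whole interval:

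$$
\|\Gamma\|_\infty=O^*(n^{-1-\eta}). \tag{28}
$$

Moreover $\mathbb EY'=1+(1-1/k)\Delta$, and $\operatorname{Var}Y'=O^*(1/n)$ by (27). Expand $1/Y'=1-(Y'-1)+(Y'-1)^2/Y'$ and use the lower bound on $Y$. Uniformly over the sample,

$$
a=1-\Delta+O^*(\Delta^2+1/n). \tag{29}
$$

*Step 3: a direction that cannot be fitted.* By (24), there is a singular value $\sigma=n^{-(1+\eta)/2+o(1)}$. Let $g$ and $v$ be unit singular functions, with $Tg=\sigma v$ and $T^*v=\sigma g$. They are deterministic and centered, and $v\in\mathcal V$. By (14), $\|g\|_\infty\le n^{o(1)}$. By (22) and (23), $\|v\|_{L^4}\le n^{o(1)}$, so $\max_i|v(x_i)|=O^*(n^{1/4})$.

On $\Omega_n$, (28) gives
$$P_n[av]=\langle\Gamma,g\rangle/\sigma=O^*(n^{-(1+\eta)/2}).$$
By (26), (27) and $|\langle g,h\rangle|\le2\|g\|_\infty$,
$$P_n[v\Delta]=\sigma\langle g,h\rangle+O^*(1/n)=O^*(n^{-(1+\eta)/2}).$$
Finally, (27) and (29) give $P_nv=P_n[av]+P_n[v\Delta]+O^*(n^{-3/4})$. Therefore $\mathbf 1_{\Omega_n}\sqrt n\,P_nv\to0$ in probability.

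But $\sqrt n\,P_nv$ converges in law to $\mathcal N(0,1)$ by Lyapunov's theorem. This forces $\Pr(\Omega_n)\to0$. Outside $\Omega_n$,
$$\int\min(\tilde f,f^\star)\,dz\le\delta+\mu(S)+\mu(F>1/\delta)\le3\delta.$$
Since $\delta$ is arbitrary, the total variation distance tends to one. ∎

## Appendix D: Technical results

**Lemma 1.** *Assume (A1). For every $x$, $\phi$ and $k$, and all $u,v\in L^2(\mu)$:*

*(i) $|\mathbb E\hat Tu-Tu+k^{-1}T(ru)|\le B^Ck^{-1}|u|_x$.*

*(ii) $|\mathbb E[\hat Tu\,\hat Tv]-Tu\,Tv-k^{-1}T(ruv)|\le B^Ck^{-1/2}|u|_x|v|_x$.*

*(iii) $B^{-C}|u|_x^2\le\mathbb E(\hat Tu)^2\le B^C|u|_x^2$, and $\mathbb E|\hat Tu|^3\le B^C(|u|_x+\|u\|_\infty/k)\,|u|_x^2$.*

*(iv) If $-1<u\le B^{C'}k$ and $Tu\le B$, then $\mathbb E[\hat Tu-\log(1+\hat Tu)]\ge B^{-C}|u|_x^2$, where $C$ depends on $C'$.*

*Proof.* Write $\hat Tu=V_u/\bar R$, with $V_u=k^{-1}\sum_\ell r(z^\ell)u(z^\ell)$ and $B^{-C}\le\bar R\le B^C$.

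Suppose first that $Tu=Tv=0$. Then $V_u$, $V_v$ and $\bar R-1$ are means of centered i.i.d. variables. Expanding the products gives
$$\mathbb E[V_u(\bar R-1)]=T(ru)/k,\qquad\mathbb E[V_uV_v]=T(ruv)/k,$$
$$\mathbb E(\bar R-1)^4\le B^C/k^2,\qquad\mathbb E[V_u^2(\bar R-1)^2]\le B^C\|u\|^2/k^2.$$
We also have $|\bar R^{-1}-1+(\bar R-1)|\le B^C(\bar R-1)^2$ and $|\bar R^{-2}-1|\le B^C|\bar R-1|$. Cauchy–Schwarz proves (i) and (ii) in this case.

In general, write $\hat Tu=Tu+\hat T(u-Tu)$. This adds at most $B^C|Tu|/k$ to the error in (i), and at most $B^C(|Tu|\|v\|+|Tv|\|u\|)/k$ to the error in (ii). Both are within the stated bounds.

For (iii), $|\hat Tu|$ and $|V_u|$ agree up to a factor $B^C$. We have
$$\mathbb EV_u^2=(1-1/k)(Tu)^2+T(ru^2)/k\ge(Tu)^2,$$
which gives the second-moment bounds. Rosenthal's inequality gives $\mathbb E|V_u|^3\le C\{(\mathbb EV_u^2)^{3/2}+k^{-2}T(r^2|u|^3)\}$, which gives the third-moment bound.

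In (iv), $T|u|\le B+2$, so $\|u\|^2\le B^Ck$ and $|u|_x\le B^C$. With $U=\hat Tu$, part (iii) gives $\mathbb E|U|^3\le B^C\mathbb EU^2$. By Cauchy–Schwarz,
$$\mathbb E[U-\log(1+U)]\ge\mathbb E\frac{U^2}{2(1+|U|)}\ge\frac{(\mathbb EU^2)^2}{2(\mathbb EU^2+\mathbb E|U|^3)}\ge B^{-C}|u|_x^2.\qquad∎$$

**Lemma 2.** *Assume (A1) and $k\le n$. Uniformly in $g,h\in L^2(\mu)$:*

*(a) $(P_n-P_\star)Th=O_P(\sqrt{N(k)/n})\,\|h\|_k$.*

*(b) $(P_n-P_\star)[Tg\,Th]=O_P(\sqrt{B_nN(k)/n})\,\|g\|\,\|h\|_k$.*

*(c) $(P_n-P_\star)[\dot\ell\,Th]=O_P(n^{-1/2})\|h\|$, and $(P_n-P_\star)[\dot\ell\dot\ell^\top]=O_P(n^{-1/2})$.*

*(d) $\sup_\theta\|P_n\nabla_\theta^j\pi_x^\theta\|=O_P(n^{-1/2})$ for $j=1,2$.*

*(e) Under (A4), $\sup_\phi\|\bar r_{n,\phi}-\bar r_\phi\|=O_P(n^{-1/2})$.*

*Proof.* For a function $X$ of the observation with values in a Hilbert space, $\|(P_n-P_\star)X\|^2$ has mean at most $P_\star\|X\|^2/n$.

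Let $\Sigma=T^*T+1/k$. Then $\|h\|_k=\|\Sigma^{1/2}h\|$ and $Th(x)=\langle\Sigma^{-1/2}\pi_x,\Sigma^{1/2}h\rangle$. Since $P_\star\|\Sigma^{-1/2}\pi_x\|^2=N(k)$, part (a) follows.

For (b), take $X=\pi_x\otimes\Sigma^{-1/2}\pi_x$ with the Hilbert–Schmidt norm. Since $\|\pi_x\|^2\le B$,
$$P_\star\|X\|^2\le B_nN(k)+kP_\star[B^2\mathbf 1\{B>B_n\}]\le CB_nN(k).$$

For (c), take $X=\dot\ell\,\pi_x$ and $X=\dot\ell\dot\ell^\top$.

For (d), the derivatives of $\pi_x^\theta(z)$ are centered, because $P_\star\pi_x^\theta(z)=1$, and they are bounded by $B^C$. For each $z$, bound the supremum over $\theta$ by the $H^{d_\theta}(\Theta)$ norm. Then take second moments and integrate over $z$. The same argument on $\Phi$ proves (e). ∎
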